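# Sharp Conditions for Strong Screening Consistency in Ultrahigh-Dimensional Multiclass Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Wang and Li (2016) showed that thresholding pairwise mean differences gives, for all pairs of classes at once, short lists that contain the relevant features. We determine how much signal this property requires in ultrahigh dimension. Two conditions emerge. A Kullback–Leibler information, accumulated over all classes, must exceed $\log p$ for each relevant feature, and a second condition, free of $p$, governs the allocation of features to class pairs. We propose a pooled screening method that succeeds under these conditions, and we prove that the constants in both are sharp. An explicit minimax boundary follows. Every method that treats class pairs separately needs more data, by a factor that approaches two in the least favorable many-class problem and diverges when features are shared by many classes. With enough sharing, the required number of observations per class falls from a power of the number of classes to its logarithm.

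**Keywords:** Minimax Boundary; Multi-class Linear Discriminant Analysis; Nonparametric Likelihood Ratio; Strong Screening Consistency

## 1. INTRODUCTION

Linear discriminant analysis (LDA) breaks down when the number of features $p$ far exceeds the sample size $n$, unless most features are discarded first (Fan and Fan, 2008). Sure independence screening (Fan and Lv, 2008) is a simple way to do so. When the number of classes $K$ is large, however, the features needed by at least one class pair may still be too many. One then wants a separate short list for every pair.

Pan, Wang and Li (2016), hereafter PWL, called a method *strongly screening consistent* if all these lists are short and contain the relevant features. Their Theorem 1 establishes this property for pairwise sure independence screening (PSIS). It assumes $\log p=O(n^{\xi_1})$, pairwise models of size $O(n^{\xi_0})$, relevant mean differences at least of order $n^{-\kappa_0}$, a covariance with bounded largest eigenvalue, and $4\kappa_0+3\xi_0+\xi_1<1$. The lists have size $O(n^{\xi_0+2\kappa_0})$. No lower bound was given.

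Most related work seeks one set of features for all classes. Abramovich and Pensky (2019) pooled the classes by a chi-square statistic and observed that many classes can make selection easier. Butucea et al. (2023) gave necessary and sufficient conditions for group selection in Gaussian noise. Moryoussef and Kipnis (2026) found a classification phase transition for independent features with $K=O(\log p)$. In multi-task problems, Kolar et al. (2011) studied recovery of the union of supports, and Obozinski et al. (2011) estimated the union first and the individual supports afterwards. Liu et al. (2025) derived separate group-level and element-level signal conditions in double sparse regression. Another line of work assumes that the discriminant coefficients are large, or that the covariance graph is informative (Gaynanova and Kolar, 2015; Mai et al., 2019; Li et al., 2019). Its assumptions are not comparable with those of PWL, which we retain.

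This paper goes beyond these results in three respects.

(a) We identify a sharp condition for finding a feature, for every pattern of class means and not only for a least favorable pattern. One statistic attains it for all patterns.

(b) We identify a sharp condition for allocating the retained features to class pairs. The method attaining it allows unknown correlations, under which irrelevant features also have unequal class means.

(c) We obtain the minimax boundary for strong screening consistency and show that PSIS does not attain it when $K>2$.

Section 2 presents the method and its theory. Section 3 works out two examples, and Section 4 discusses limitations. The proofs are in the Appendices.

## 2. POOLED SCREENING

We observe $m$ independent vectors from $N(\mu_k,\Sigma)$ for each $1\le k\le K$, where $K\ge2$ and $n=Km\to\infty$. As in PWL, $\Sigma$ is unknown and positive definite with unit diagonal. Random class sizes are treated in Remark 3. We write $\phi$ for the standard normal density, $\bar\Phi$ for its upper tail, KL for Kullback–Leibler divergence, and $\lambda=\log(eK)$.

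### 2.1. Pairwise Models

Let $\gamma_{kl}=\mu_k-\mu_l$ and $\beta_{kl}=\Sigma^{-1}\gamma_{kl}$. Define $\mathcal M_{kl}=\{j:\beta_{kl,j}\neq0\}$ and $\mathcal M_T=\bigcup_{k,l}\mathcal M_{kl}$. We assume that, for some $\gamma_0>0$ and $D\ge s\ge1$ and all $k\ne l$,

$$|\mathcal M_{kl}|\le s,\qquad |\gamma_{kl,j}|\ge\gamma_0\ \text{ for } j\in\mathcal M_{kl},\qquad \|\gamma_{kl}\|^2\le D\gamma_0^2. \tag{2.1}$$

The last bound is inequality (A.5) of PWL, which they derive from bounded eigenvalues and coefficients. In their calibration $D\asymp n^{\xi_0+2\kappa_0}$. Put

$$a=\sqrt m\,\gamma_0,\qquad \nu_{kj}=\sqrt m\Big(\mu_{kj}-K^{-1}\sum_l\mu_{lj}\Big),\qquad V_j=\sum_k\nu_{kj}^2,\qquad v_j=V_j/K.$$

By (2.1),

$$\sum_j\nu_{kj}^2\le a^2D,\qquad \sum_jv_j=\frac m{K^2}\sum_{k<l}\|\gamma_{kl}\|^2\le \frac{a^2D}2. \tag{2.2}$$

Feature $j$ splits the classes into blocks according to the value of $(\Sigma^{-1}\mu_k)_j$. Then $j\in\mathcal M_{kl}$ exactly when $k$ and $l$ lie in different blocks. Call $(k,j)$ a *minority entry* if the block of $k$ has at most $K/2$ members. We use three facts.

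- **(F1)** If $j\in\mathcal M_{kl}$, then $(k,j)$ or $(l,j)$ is a minority entry.
- **(F2)** There are at most $2Ks$ minority entries. Indeed, each gives at least $K/2$ ordered triples $(k,l,j)$ with $j\in\mathcal M_{kl}$, and there are at most $K^2s$ such triples.
- **(F3)** A minority entry satisfies $u_{kj}:=|\nu_{kj}|+\sqrt{2v_j}\ge a$. Indeed, at least $K/2$ classes $l$ lie outside the block of $k$. One of them has $\nu_{lj}^2\le2v_j$, and $|\nu_{kj}-\nu_{lj}|\ge a$.

### 2.2. Screening Method

Let $Z_{kj}=\sqrt m\,\hat\mu_{kj}$, where $\hat\mu_k$ is the sample mean of class $k$, and let $\bar Z_j=K^{-1}\sum_kZ_{kj}$. For a distribution $G$ on $\mathbb R$, write $f_G(z)=\int\phi(z-u)\,dG(u)$. Fix $\varepsilon\in(0,1)$. Choose a level $L\ge\log p$ and an integer budget $d$.

First, compute

$$T_j=\sup_G\sum_k\log f_G(Z_{kj})-\sum_k\log\phi(Z_{kj}-\bar Z_j),\qquad \hat{\mathcal M}_T=\{j:T_j>(1+\varepsilon)L\}.$$

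The supremum is the concave maximization problem of Kiefer and Wolfowitz (1956). Thus $T_j$ is a version of the likelihood ratio statistic of Jiang and Zhang (2016), applied to the class means.

Second, compute

$$U_{kj}=|Z_{kj}-\bar Z_j|+\Big\{2K^{-1}\sum_l(Z_{lj}-\bar Z_j)^2\Big\}^{1/2}.$$

Let $\hat{\mathcal L}_k$ contain the $d$ features of $\hat{\mathcal M}_T$ with the largest $U_{kj}$, or all of them if there are fewer than $d$. Set

$$\hat{\mathcal M}_{kl}=\hat{\mathcal L}_k\cup\hat{\mathcal L}_l. \tag{2.3}$$

Only $K$ lists are formed. For this or any other method, strong screening consistency means $P(\mathcal S)\to1$, where

$$\mathcal S=\{\hat{\mathcal M}_{kl}\supset\mathcal M_{kl}\text{ and }|\hat{\mathcal M}_{kl}|\le2d\text{ for all }k\ne l\}.$$

### 2.3. Theoretical Properties

For $\nu\in\mathbb R^K$ with zero sum, define

$$f_\nu(z)=K^{-1}\sum_k\phi(z-\nu_k),\qquad I(\nu)=K\cdot\mathrm{KL}(f_\nu\|\phi).$$

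Let $I_j=I(\nu_{1j},\dots,\nu_{Kj})$. Let $\mathcal N=\{j:V_j>\varepsilon^2L/8\}$ and $N=|\mathcal N|$. By (2.2),

$$N\le 4Ka^2D/(\varepsilon^2L). \tag{2.4}$$

We impose the following conditions.

- **(A1)** (*Dimension*) $L/(\log n)^4\to\infty$, $d\ge D$ and $\log d=O(\log n)$.
- **(A2)** (*Total Information*) $I_j\ge(1+2\varepsilon)L$ for every $j\in\mathcal M_T$.
- **(A3)** (*Allocation*) Either $N\le d$, or $d\ge600\varepsilon^{-2}\{D+\lambda_{\max}(\Sigma)\}$ and
$$a\ge(1+\varepsilon)\big\{\sqrt{2\log(N/d)}+\sqrt{2\log(Ks)}\big\}.$$

**Theorem 1.** *Under (2.1) and (A1)–(A3), the estimator (2.3) satisfies $P(\mathcal S)\to1$.*

The proof is in Appendix A. To interpret (A2), suppose that each relevant feature belongs to at least $r(K-r)$ of the models $\mathcal M_{kl}$, $k<l$, for an integer $1\le r\le K/2$. This is the count for a feature that separates $r$ classes from the rest. **For $r=1$ it is no restriction.** With $\rho=r(1-r/K)$, Appendix A shows that

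$$I_j\ge\tfrac12\rho\,\big(a-\sqrt{8\lambda}\big)_+^2\qquad(j\in\mathcal M_T). \tag{2.5}$$

In the calibration of PWL, let $K=O(n^{\xi_2})$ and $r\ge n^{\xi_3}$. Take $L\asymp n^{\xi_1}$, and let $d$ be a large multiple of $D$. By (2.4) and (2.5), their conclusion holds, with their order of list size, as soon as

$$2\kappa_0+\xi_2+(\xi_1-\xi_3)_+<1.$$

For $\xi_3=0$ this exponent can also be extracted from their proof, and our gain lies in the constant. For $\xi_3>0$ the exponent itself is beyond the reach of PSIS; see Remark 4.

**Remark 1.** The eigenvalue $\lambda_{\max}(\Sigma)$ may be deleted from (A3) if $N/d$ is replaced by $KN$. No eigenvalue condition then remains.

**Remark 2.** Lemma 1(i) below gives $I_j\ge t$ whenever $V_j\ge2\sqrt{Kt}+2t$, because $\log(1+v)\le\sqrt{1+2v}-1$. To first order, Abramovich and Pensky (2019, Theorem 3) require $V_j\ge4\sqrt{K\log p}+12\log p$. Condition (A2) with $L=\log p$ and small $\varepsilon$ is therefore weaker. By (2.5), it can be weaker by an unbounded factor.

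**Remark 3.** Suppose the labels are uniform on $\{1,\dots,K\}$, as in PWL, and $n/(K\log K)\to\infty$. By Bernstein's inequality, all class sizes are $\{1+o_p(1)\}n/K$. For upper bounds, discard observations to equalize the classes. For lower bounds, supply extra ones. Theorem 3 below then holds with $m=n/K$.

### 2.4. Lower Bounds

Fix $\tau\ge3/2$. Let $\mathcal P_r$ be the set of parameters that satisfy (2.1) and $\lambda_{\max}(\Sigma)\le\tau$, and for which each relevant feature belongs to at least $r(K-r)$ pairwise models. Thus $\mathcal P_1$ is the setting of PWL, except that we allow empty pairwise models. These can be excluded by appending one independent private feature per class.

**Theorem 2.** *Let $\log p/(\log n)^4\to\infty$, $\log(Dd)=O(\log n)$ and $\varepsilon\in(0,1)$. The following statements hold for every screening method.*

*(a) Fix any $\Sigma$ and any $w\in\mathbb R^K\setminus\{0\}$ with zero sum and $I(\sqrt m\,w)\le(1-\varepsilon)\log p$. Let $\mu_k=w_{\pi(k)}\Sigma e_j$, where $e_j$ is a coordinate vector. The average of $P(\mathcal S)$ over $1\le j\le p$ and all permutations $\pi$ tends to zero, even if $\Sigma$ and $w$ are known.*

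*(b) Suppose that $2\le s\le d$, $Ks/(rd)\to\infty$ and*
$$a\le(1-\varepsilon)\Big[\sqrt{2\log\{Ks/(rd)\}}+\sqrt{2\log(Ks)}\Big].$$
*Then $\inf_{\mathcal P_r}P(\mathcal S)\to0$. This happens already with $\Sigma=I_p$ and a known set $\mathcal M_T$ whose size is of order $Ks/r$.*

*(c) If $s\ge2$ and $21s\le D\le p$, then $\inf_{\mathcal P_r}P(\mathcal S)\le84d/D$, whatever the value of $m$.*

The proof is in Appendix B. Parts (a) and (b) show that the constants in the signal conditions of (A2) and (A3) cannot be lowered. Part (c) shows that the order of the list size cannot be reduced.

**Remark 4.** Suppose that a method builds $\hat{\mathcal M}_{kl}$ from classes $k$ and $l$ only, as PSIS does. Take $\Sigma=I_p$ and one relevant feature with values $\pm\gamma_0/2$ that separates $r$ classes from the rest. Apply part (a) to one separated pair, for which $I\le a^2/4$ by Lemma 1(i). The method fails on $\mathcal P_r$, for every $r$, when $m\gamma_0^2\le4(1-\varepsilon)\log p$.

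### 2.5. The Minimax Boundary

Define

$$A_1=\frac{2\log p}{\rho}+2\log\frac Kr,\qquad A_2(x)=\left\{\sqrt{2\log\frac{Kx}{rd}}+\sqrt{2\log(Ks)}\right\}^2.$$

Fix $\delta\in(0,1)$. We say that screening *succeeds* if (2.3), with $\varepsilon=\delta/10$ and $L=\log p+r$, has $\inf_{\mathcal P_r}P(\mathcal S)\to1$. We say that it is *impossible* if $\inf_{\mathcal P_r}P(\mathcal S)\to0$ for every method.

**Theorem 3.** *Let $\log p/(\log n)^4\to\infty$, $\log d=O(\log n)$ and $d\ge CD$, where $C$ is a sufficiently large constant depending only on $\delta$ and $\tau$.*

*(a) Suppose $r\log n=o(\log p)$. Screening succeeds if $m\gamma_0^2\ge(1+\delta)\,2\rho^{-1}\log p$, and is impossible if $m\gamma_0^2\le(1-\delta)\,2\rho^{-1}\log p$.*

*(b) Suppose $s\ge2$ and $Ks/(rd)\to\infty$. Screening succeeds if $m\gamma_0^2\ge(1+\delta)\max\{A_1,A_2(D)\}$, and is impossible if $m\gamma_0^2\le(1-\delta)\max\{A_1,A_2(s)\}$.*

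The proof is in Appendix C. Part (a) always applies when $r=1$. Hence the exact sample size for the problem of PWL is

$$n\sim\frac{2K^2}{K-1}\cdot\frac{\log p}{\gamma_0^2},$$

whereas PSIS needs asymptotically at least $4K\gamma_0^{-2}\log p$.

Part (b) covers the case in which the lists are too short to hold all relevant features. Its two bounds agree asymptotically when $\log(D/s)=o\{\log(Ks)\}$, for instance when the coefficients are $O(\gamma_0)$. In all cases $A_2(D)\le4A_2(s)$.

## 3. EXAMPLES

**Example 1. (Private Features)** Let $\mu_k=\gamma_0e_k$, up to an unknown ordering of the features. Let $\Sigma$ be the identity or compound symmetric, as in Examples 1 and 3 of PWL. Then $s=D=2$, $N\le K$ and $r=1$. Suppose $\log p\gg(\log n)^4$. By Theorem 1, Remark 1 and (2.5), lists of bounded size succeed once $m\gamma_0^2\ge(2+\delta)K(K-1)^{-1}\log p$. The theorem of PWL does not cover the compound symmetric case, because $\lambda_{\max}(\Sigma)$ is of order $p$.

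**Example 2. (Shared Features)** Let $\log p=K^\alpha$ and $r=\lfloor K^\theta\rfloor$ with $0<\alpha<\theta<1$. Keep $\gamma_0$, $s\ge2$, $D$ and $d\ge CD$ fixed. By Theorem 3(b), the critical number of observations per class is

$$m\sim2\big(1+\sqrt{1-\theta}\big)^2\gamma_0^{-2}\log K.$$

By Remark 4, a method that treats the pairs separately needs about $4\gamma_0^{-2}K^\alpha$ or more. Recovering $\mathcal M_T$ alone would not give short lists, since it can contain of order $K^{1-\theta}$ features.

## 4. CONCLUDING REMARKS

The dimension enters strong screening consistency only through the search for features, and all classes share the cost of that search. Allocating features to class pairs has a separate, logarithmic cost.

Several questions remain. Like PWL, we assume normality, unit variances, balanced classes and marginally visible features. Our constants are sharp only when $\log p\gg(\log n)^4$. Theorem 3(b) leaves a factor of at most four when $D/s$ grows polynomially. We give no explicit boundary when neither part of Theorem 3 applies, although Theorems 1 and 2(a) remain valid there. Finally, the results are asymptotic, and we have not studied finite sample performance.

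## Appendix A. Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants. We often use $P(|\xi|>x)\le e^{-x^2/2}$ for a standard normal $\xi$.

**Lemma 1.** *Let $\nu\in\mathbb R^K$ have zero sum. Put $v=\|\nu\|^2/K$, $f=f_\nu$, $I=I(\nu)$ and $\ell=\log(f/\phi)$. Then:*

*(i) $K\{v-\log(1+v)\}/2\le I\le Kv/2$;*

*(ii) $I\ge\sum_k(\nu_k^2/2-\lambda)_+$;*

*(iii) if at least $q\ge1$ of the $|\nu_k|$ are at least $b>0$, then $I\ge q\{b^2/2-\log(2eK/q)\}$;*

*(iv) $K\int f\,(\ell')^2\le C\lambda I+1$.*

Part (iv) is related to the comparison of score error with Hellinger distance in Jiang and Zhang (2009).

**Proof.** The upper bound in (i) is convexity of KL. The lower bound holds because the entropy of $f$ is at most that of $N(0,1+v)$.

For (ii) and (iii), use the variational inequality

$$I\ge\sum_kE\psi(\nu_k+\xi)-K\log Ee^{\psi(\xi)}.$$

For a set $A$ of $q$ indices, take $\psi(z)=\log\{1+K^{-1}\sum_{k\in A}e^{\nu_kz-\nu_k^2/2}\}\ge0$. The subtracted term is $K\log(1+q/K)\le q$. Each $k\in A$ contributes at least $\nu_k^2/2-\log K$. This gives (ii).

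For (iii), take $\psi(z)=\log\{1+(q/K)e^{-b^2/2}\cosh(bz)\}\ge0$. The subtracted term is again at most $q$. Each $k$ with $|\nu_k|\ge b$ contributes at least $b^2/2-\log(2K/q)$.

For (iv), note that $\ell$ is convex, and hence so is $g=e^{\ell/2}-1$. Also $f(\ell')^2=4\phi(g')^2$, and

$$\int\phi g^2=\int(\sqrt f-\sqrt\phi)^2\le I/K.$$

Put $R=4\sqrt\lambda$. Convexity gives

$$|g'(z)|\le R\{|g(z-1/R)|+|g(z)|+|g(z+1/R)|\}.$$

For $|z|\le R$ we have $\phi(z)\le e^2\phi(z\pm1/R)$. Therefore $K\int_{|z|\le R}f(\ell')^2\le C\lambda I$.

Next, $\ell'(z)=E(u\mid u+\xi=z)$, where $u$ is drawn uniformly from the $\nu_k$. By Jensen's inequality and (ii),

$$K\int_{|z|>R}f(\ell')^2\le\sum_k\nu_k^2P(|\nu_k+\xi|>R)\le\sum_{\nu_k^2>4\lambda}\nu_k^2+4K\lambda e^{-2\lambda}\le4I+1.\qquad\square$$

**Proof of (2.5).** Let $y_k=\mathrm{sign}(\nu_{kj})(|\nu_{kj}|-\sqrt{2\lambda})_+$. By Lemma 1(ii),

$$2I_j\ge\sum_ky_k^2\ge K^{-1}\sum_{k<l}(y_k-y_l)^2.$$

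At least $r(K-r)$ terms of the last sum are at least $(a-\sqrt{8\lambda})_+^2$. $\square$

**Lemma 2.** *Let $F=\sum_k\ell(\nu_k+\xi_k)$, with independent standard normal $\xi_k$, and let $\sigma^2=C\lambda I+1$. Then $EF=I$, $\mathrm{var}(F)\le\sigma^2$, and $P(F\le I-x)\le e^{-x^2/(2\sigma^2)}$ for $x>0$.*

**Proof.** We have $EF=K\int f\ell=I$. Lemma 1(iv) gives $E\|\nabla F\|^2\le\sigma^2$, so the variance bound is the Gaussian Poincaré inequality.

The tail bound is a known consequence of convexity (see Bobkov and Götze, 1999), and we recall the argument. Let $\xi'$ have the law of $\xi$ conditioned on $A=\{F\le I-x\}$. By Talagrand (1996), a law with divergence $h$ from the standard Gaussian can be coupled to it with mean squared distance at most $2h$. Here $h=-\log P(A)$. Since $F$ is convex,

$$x\le E\{F(\xi)-F(\xi')\}\le E\langle\nabla F(\xi),\xi-\xi'\rangle\le\sigma\sqrt{2h}.\qquad\square$$

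The rest of the proof has four steps. Steps 1 and 2 show that $\mathcal M_T\subset\hat{\mathcal M}_T\subset\mathcal N$ with probability tending to one. Step 3 shows that minority entries have large scores, and Step 4 that few scores are large.

Both statistics are unchanged when a feature is shifted by a constant. We may therefore write $Z_{kj}=\nu_{kj}+\xi_{kj}$, where the rows $\xi_{k\cdot}$ are independent $N(0,\Sigma)$ vectors.

### Step 1

We use a bracketing argument, as in Zhang (2009). Let $t=(1+\varepsilon)L$, $R=\lceil\sqrt{2(t+\lambda)}\rceil$, $h=1/(KR)$ and $q=\lceil\log_2(1/h)\rceil$. Fourier inversion gives $\sup|f_G^{(i)}|\le\sup|\phi^{(i)}|\le i!$.

On each of the $2R$ unit intervals of $[-R,R]$, expand $f_G$ about the midpoint to degree $q-1$. Round the coefficients, which lie in $[-1,1]$, to multiples of $h$. The total error is at most $2h$. After adding $2h$, we obtain a finite family $\mathcal G$ such that each $f_G$ satisfies $f_G\le g\le f_G+4h$ on $[-R,R]$ for some $g\in\mathcal G$. Moreover,

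$$\int_{-R}^Rg\le1+8/K,\qquad \log|\mathcal G|\le2Rq\log(2/h+3)\le CR\log^2(KR)=o(L),$$

where the last equality uses (A1).

Let $P_0$ be the law of $Z_{\cdot j}$ when $\nu_{\cdot j}=0$. Since $\sum_k\log\phi(Z_{kj}-\bar Z_j)\ge\sum_k\log\phi(Z_{kj})$, Markov's inequality for each product $\prod_k(g/\phi)(Z_{kj})$ gives

$$P_0(T_j>t)\le Ke^{-R^2/2}+|\mathcal G|(1+8/K)^Ke^{-t}\le e^{-t+o(L)}.$$

Now let $j\notin\mathcal N$. The likelihood ratio of $Z_{\cdot j}$ with respect to $P_0$ has $L^\alpha(P_0)$ norm $e^{(\alpha-1)V_j/2}$. Hölder's inequality with $\alpha=4/\varepsilon$ gives

$$P(T_j>t)\le\exp\{-(1-\varepsilon/4)t+\varepsilon L/4+o(L)\}\le\exp\{-(1+\varepsilon/4)L+o(L)\}.$$

As $p\le e^L$, it follows that $P(\hat{\mathcal M}_T\subset\mathcal N)\to1$.

### Step 2

For $j\in\mathcal M_T$, take $G$ to be the empirical distribution of $\nu_{\cdot j}$. Then $T_j\ge F-K\bar Z_j^2/2$, with $F$ as in Lemma 2 and $K\bar Z_j^2\sim\chi_1^2$. By (A2), $(1-\varepsilon/6)I_j\ge(1+3\varepsilon/2)L$. Hence

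$$P(T_j\le t)\le P\{F\le(1-\varepsilon/6)I_j\}+P(\chi^2_1\ge\varepsilon L)\le e^{-c\varepsilon^2L/\lambda}+e^{-\varepsilon L/2}.$$

Since $|\mathcal M_T|\le2Ks$, condition (A1) gives $P(\mathcal M_T\subset\hat{\mathcal M}_T)\to1$. This proves the theorem when $N\le d$. From now on let $N>d$.

### Step 3

Put $\eta=\varepsilon/12$, $t_1=\sqrt{2\log(N/d)}$ and $t_2=\sqrt{2\log(Ks)}$. By (A3), $t_1+t_2\le(1-6\eta)a$.

By (2.4), $Ka^2\ge\varepsilon^2LN/(4d)$. Together with $a^2\ge2\log K$, this shows that $a\to\infty$. Together with $\log N\le(1+\log d)N/d$, it shows that $\log N=o(Ka^2)$.

Gaussian concentration gives $P(\|\xi_{\cdot j}\|>\sqrt K+\eta a\sqrt K/2)\le e^{-\eta^2Ka^2/8}$. Let $\zeta_{kj}=\xi_{kj}-K^{-1}\sum_l\xi_{lj}$. With probability tending to one, for all $k$ and all $j\in\mathcal N$,

$$|U_{kj}-u_{kj}|\le|\zeta_{kj}|+\sqrt{2/K}\,\|\xi_{\cdot j}\|\le|\zeta_{kj}|+\eta a. \tag{A.1}$$

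By (F2), all minority entries have $|\zeta_{kj}|\le t_2+\eta a$, except with probability at most $2e^{-\eta^2a^2/2}$. By (F3), they then satisfy

$$U_{kj}\ge a-t_2-2\eta a\ge t_1+4\eta a. \tag{A.2}$$

### Step 4

Fix $k$. By (A.1), a feature $j\in\mathcal N$ with $U_{kj}\ge t_1+4\eta a$ has $u_{kj}>\eta a$ or $|\zeta_{kj}|>t_1+\eta a$. By (2.2), $\sum_ju_{kj}^2\le4a^2D$. So at most $4D/\eta^2$ features are of the first kind.

For the second kind, let $H_k^2=\sum_{j\in\mathcal N}(|\zeta_{kj}|-t_1)_+^2$. Then $EH_k^2\le Ne^{-t_1^2/2}=d$. Also, $H_k$ is a 1-Lipschitz function of $\zeta_{k\cdot}\sim N\{0,(1-1/K)\Sigma\}$. Gaussian concentration yields

$$P\Big\{\max_kH_k>\sqrt d+a\sqrt{2\lambda_{\max}(\Sigma)}\Big\}\le Ke^{-a^2}\le e^{-a^2/2}\to0.$$

Outside this event, for every $k$, the number of features of either kind is at most

$$\frac{4D}{\eta^2}+\frac{H_k^2}{\eta^2a^2}\le\frac{576\{D+\lambda_{\max}(\Sigma)\}}{\varepsilon^2}+\frac{2d}{\eta^2a^2}\le d$$

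for large $n$. By (A.2), every minority entry $(k,j)$ therefore has $j\in\hat{\mathcal L}_k$. Fact (F1) completes the proof.

For Remark 1, take $t_1=\sqrt{2\log(KN)}$. A union bound then shows that, with probability tending to one, there are no features of the second kind. $\square$

## Appendix B. Proof of Theorem 2

Replacing an oversized list by the empty set cannot decrease $P(\mathcal S)$. We may thus assume that all lists have size at most $2d$.

We first compare a permutation mixture with its independent counterpart. Han and Niles-Weed (2024) studied such comparisons in depth. We need a bound that is linear in the range of the means, and obtain it by sampling without replacement, in the manner of Stam (1978).

**Lemma 3.** *Let $P_\nu$ be the law of $Z=(\nu_{\pi(k)}+\xi_k)_{k\le K}$ for a uniform permutation $\pi$, and let $Q_\nu=f_\nu^{\otimes K}$. Then $\mathrm{KL}(P_\nu\|Q_\nu)\le\lambda(1+\max_k|\nu_k|)$.*

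**Proof.** Given $\pi(1),\dots,\pi(k-1)$ and $Z_1,\dots,Z_{k-1}$, the density $f_k$ of $Z_k$ is the average of the $K-k+1$ remaining densities $\phi(\cdot-\nu_i)$. Its value at $z$ is the mean of a sample drawn without replacement. Hence

$$Ef_k(z)=f_\nu(z),\qquad \mathrm{var}\{f_k(z)\}\le \frac{f_\nu(z)\max_i\phi(z-\nu_i)}{K-k+1}.$$

The chain rule, convexity of KL and the bound $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P_\nu\|Q_\nu)\le\sum_k\int\frac{\mathrm{var}\{f_k(z)\}}{f_\nu(z)}\,dz\le\lambda\int\max_i\phi(z-\nu_i)\,dz\le\lambda(1+\max_i|\nu_i|).\qquad\square$$

### Part (a)

Let $\nu=\sqrt m\,w$. Let $P_j$ be the law of the data averaged over $\pi$, and let $P_0$ be the law when all means vanish. Under $P_j$, feature $j$ is relevant and $Z_{\cdot j}\sim P_\nu$.

Because $\Sigma_{jj}=1$, the likelihood ratio for a given $\pi$ is $\prod_k\exp(\nu_{\pi(k)}Z_{kj}-\nu_{\pi(k)}^2/2)$. Therefore

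$$\log\frac{dP_j}{dP_0}=\sum_k\ell(Z_{kj})+\log\frac{dP_\nu}{dQ_\nu}(Z_{\cdot j}).$$

By Lemma 2, the first term is $I(\nu)+o_p(\log p)$ under $P_j$.

By Lemma 1(ii), $\max_k|\nu_k|=O(\sqrt{\log p})$. By Lemma 3, the second term then has mean $o(\log p)$. Its negative part has mean at most one, so it is $o_p(\log p)$.

Let $\hat{\mathcal U}$ be the union of all lists. Splitting according to whether the likelihood ratio exceeds $p^{1-\varepsilon/2}$, we obtain

$$\frac1p\sum_jP_j(\mathcal S)\le o(1)+p^{-\varepsilon/2}\sum_jP_0(j\in\hat{\mathcal U})\le o(1)+K^2d\,p^{-\varepsilon/2}\to0.$$

### Part (b)

We use a block prior; compare Butucea et al. (2023). Let $\Sigma=I_p$, $s'=\lfloor s/2\rfloor$ and $B=\lfloor K/(2r)\rfloor$, so that $B\to\infty$. Arrange $N_0=s'B\asymp Ks/r$ features in $s'$ groups of size $B$. All means are zero except the following.

- For each $b\le B$, reserve $r$ *anchor* classes with mean $\gamma_0$ on the $b$th feature of every group.
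- For each of the other $K'\ge K/2$ *free* classes and each group, independently, leave that cell empty with probability $1/2$. Otherwise give mean $\gamma_0$ to one uniformly chosen feature of the group.

Each of the $N_0$ features is nonzero in between $r$ and $K-r$ classes, and any two classes differ in at most $s$ features. Hence every configuration lies in $\mathcal P_r$.

Fix two anchors $h$ and $h'$ with different values of $b$. For a free class $k$, put $\Lambda_k=\hat{\mathcal M}_{kh}\cup\hat{\mathcal M}_{kh'}$, so that $|\Lambda_k|\le4d$. The event $\mathcal S$ implies the event $\mathcal C$ that every nonzero entry $(k,j)$ of a free class has $j\in\Lambda_k$. Define

$$W=\sum B^{-1}\exp(aZ_{kj}-a^2/2),$$

where the sum is over entries $(k,j)$ in empty cells with $j\notin\Lambda_k$.

Each summand is the factor by which the joint density of configuration and data changes when $(k,j)$ is made nonzero. For fixed data, this operation is injective on pairs consisting of a configuration in $\mathcal C$ and such an entry. This is because $(k,j)$ is the only unlisted nonzero entry of the new configuration. Summing over configurations and integrating gives

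$$E(W1_{\mathcal C})\le1. \tag{B.1}$$

Let $\bar\Phi(t_0)=32d/N_0$ and $t=\min(a,t_0)$. Given the configuration, the $Z_{kj}$ in empty cells are independent standard normal variables. With probability tending to one, there are at least $K'N_0/3$ of them, and at least $K'N_0\bar\Phi(t)/4$ exceed $t$. At most $4K'd\le K'N_0\bar\Phi(t)/8$ entries are listed. On this event,

$$W\ge\tfrac18K's'\,\bar\Phi(t)\,e^{at-a^2/2}\ge cKs(1+t)^{-1}e^{-(a-t)^2/2}. \tag{B.2}$$

Now $t_0=\sqrt{2\log\{Ks/(rd)\}}+O(1)$. Thus $t=O\{\sqrt{\log(Ks)}\}$ and

$$0\le a-t\le(1-\varepsilon)\sqrt{2\log(Ks)}+O(1).$$

The right side of (B.2) therefore diverges, and (B.1) forces $P(\mathcal C)\to0$.

### Part (c)

Let $q=\lfloor D/\{21(s-1)\}\rfloor$. Form $s-1$ disjoint groups, each with one hub feature and $q$ leaves. Give each hub correlation $1/(2\sqrt q)$ with its leaves, and set all other correlations to zero. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$.

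Let $b$ equal $4\gamma_0\sqrt q$ on the hubs and zero elsewhere. Then $\Sigma b$ equals $4\gamma_0\sqrt q$ on the hubs and $2\gamma_0$ on the leaves. Also $\|\Sigma b\|^2=20(s-1)q\gamma_0^2<D\gamma_0^2$.

For a leaf $j$, set $\mu_k=\Sigma(b+\eta e_j)$ for $k\le r$, and $\mu_k=0$ otherwise. For small $\eta>0$, this parameter lies in $\mathcal P_r$ and has $j\in\mathcal M_{1K}$.

As $\eta\to0$, the law of the data converges in total variation to a law that does not depend on $j$. There are $(s-1)q\ge D/42$ leaves. Under the limiting law, some leaf therefore belongs to $\hat{\mathcal M}_{1K}$ with probability at most $84d/D$. $\square$

## Appendix C. Proof of Theorem 3

Theorem 1 applies along any sequence of parameters. For success, it therefore suffices to check (A2) and the inequality for $a$ in (A3). The other conditions hold by assumption.

For impossibility, let $w^\circ$ be the centered version of a vector with $r$ entries equal to $\gamma_0$ and $K-r$ zeros. With $w=w^\circ$ and $\Sigma=I_p$, the family in Theorem 2(a) lies in $\mathcal P_r$.

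### Part (a)

Here $L\sim\log p$. Above the boundary, $a^2/\log n\to\infty$. By (2.5), $I_j\ge\{1+\delta-o(1)\}\log p$, which gives (A2). By (2.4), $\log(N/d)+\log(Ks)\le C(\log n+\log a)=o(a^2)$, which gives (A3).

Below the boundary, Lemma 1(i) gives $I(\sqrt m\,w^\circ)\le\rho a^2/2\le(1-\delta)\log p$. Theorem 2(a) applies.

### Part (b): success

Since $d\ge s$, we have $K/r\to\infty$ and $\rho\sim r$. Also $a^2\ge2\log K\to\infty$. Put $\eta=\delta/4$. We claim that, for large $n$, every relevant feature has

$$I_j\ge r\{(1-\eta)a^2/2-\log(K/r)\}. \tag{C.1}$$

If $\sqrt{2v_j}>\eta a/4$, then Lemma 1(i) gives $I_j\ge c\eta^2Ka^2\ge ra^2$.

Otherwise, (F3) shows that every minority entry of feature $j$ has $|\nu_{kj}|\ge(1-\eta/4)a$. By (F1), feature $j$ has at least $r(K-r)/K=\rho$ minority entries. Lemma 1(iii) with $q=\lceil\rho\rceil\sim r$ now gives (C.1), because the error terms are $o(ra^2)$.

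The assumption $a^2\ge(1+\delta)A_1$ implies $\log p+r\log(K/r)\le ra^2/\{2(1+\delta)\}$. Hence (C.1) yields

$$I_j\ge\log p+\delta ra^2/8.$$

On the other hand, $(1+2\varepsilon)L\le\log p+\varepsilon ra^2+3r$. Since $\varepsilon=\delta/10$ and $a\to\infty$, condition (A2) holds.

Finally, when $N>d$, (2.4) and $L\ge r$ give

$$\sqrt{2\log(N/d)}+\sqrt{2\log(Ks)}\le\sqrt{A_2(D)}+\sqrt{2\log(4a^2/\varepsilon^2)}\le\frac a{\sqrt{1+\delta}}+o(a).$$

This proves (A3).

### Part (b): impossibility

If $a^2\le(1-\delta/2)A_2(s)$, apply Theorem 2(b). Otherwise,

$$(2-\delta)\log K<a^2\le(1-\delta)A_1.$$

With $x=\rho^{-1}\log p$, this forces $x>(\delta/2)\log K\to\infty$ and $a^2=O(x)$.

Let $\omega=r/K$ and $f=(1-\omega)\phi+\omega\phi(\cdot-a)$. Centering $f$ can only reduce its divergence from $\phi$, and $\int\phi\log(f/\phi)\le0$. Therefore

$$I(\sqrt m\,w^\circ)\le rE\log\big(1+\omega e^{a^2/2+a\xi}\big)\le r\big[\{a^2/2-\log(K/r)\}_++a+1\big].$$

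The right side is at most $r\{(1-\delta)x+o(x)\}=\{1-\delta+o(1)\}\log p$. Theorem 2(a) completes the proof. $\square$
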